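# How well can uncertain points be assigned to their centers?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the assigned $k$-center problem for uncertain data, each uncertain point is tied to one center before its location is revealed. The cost is the expected largest distance from a point to its center. Alipour and Jafari showed that sending each point to the center of least expected distance loses at most a factor of 3. Their points are independent, but their proof never uses independence. We ask what the best efficiently achievable factor is when the centers are given and the joint distribution is arbitrary.

A single algorithm achieves $3k/(k+2)$ in every metric space, $2$ in $\ell_1$, $3/2$ on a line or a tree, and $1.523$ in a Euclidean space of any dimension. Using recent hardness results for vertex cover, we show that the first three factors are optimal unless P = NP. (The case $k=3$ of the first factor needs the Unique Games Conjecture.) The Euclidean factor cannot be reduced below $3/2$.

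The same bounds govern the full $k$-center problem for constant $k$. In Euclidean space we lower the factor from $3+\epsilon$ to $1.523$, and no factor below $3/2$ is possible for all constant $k$.

**Keywords.** $k$-center problem, dependent uncertain points, assignment, approximation threshold.

## 1 Introduction

Uncertain records are often uncertain for a common reason. Commuters move with the same traffic, and sensors drift with the same weather. If such data come from a log, the natural description is a list of joint observations, and the points are far from independent.

For certain points, clustering is finished once the centers are known, because each point goes to its nearest center. For uncertain points, the assignment is an optimization problem of its own. In this paper we study how well it can be solved.

### Problem Statement

Let $X$ be a metric space with metric $d$, and let $P_1,\dots,P_n$ be uncertain points, each with a finite list of possible locations. A *realization* $R$ gives a location $P_i(R)$ to every point. The input lists the set $\Omega$ of realizations and their probabilities $prob(R)>0$, which are arbitrary. Theorem 2.5 treats distributions that can only be sampled.

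For an assignment $A:\{1,\dots,n\}\to X$, put
$$r_A(R)=\max_{i} d(P_i(R),A(i)),\qquad Ecost(A)=\sum_{R\in\Omega}prob(R)\,r_A(R).$$
We minimize $Ecost(A)$ in two settings.

- **Assignment problem.** A set $F$ of at most $k$ centers is given, and $A$ must take its values in $F$.
- **Unrestricted assigned $k$-center problem.** The assignment $A$ may take any $k$ values in $X$.

We write $opt$ for the minimum. The space $X$ is either a finite metric space given in the input or $\mathbf R^m$ with the stated norm. Numerical inputs are rational.

### Related works

Cormode and McGregor [7] began the study of clustering for independent uncertain points. Guha and Munagala [10] obtained constant factors with exactly $k$ centers, using truncated distances. Wang and Zhang [18] introduced the *expected distance assignment*, which sends each point to the center of least expected distance.

Alipour and Jafari [2] added two more rules, based on the expected point and on the 1-center of an uncertain point. They obtained a $(3+\epsilon)$-approximation in Euclidean space from a $(1+\epsilon)$-approximation for certain points, which can be computed in polynomial time for constant $k$. The proof of their Theorem 2.3 shows that, for any centers, the expected distance assignment costs at most three times as much as any other assignment. Both arguments remain valid for dependent points, and we know of no better bounds for such points. Alipour [1] later gave greedy algorithms, and remarked that an optimal assignment is not known even when the centers are fixed.

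In the unassigned version, a point chooses its center after the realization is known. For independent Euclidean points and constant $k$, this version has approximation schemes [12, 9]. It was studied for a list of scenarios in [3]. There, the assignment to given centers is trivial.

The rules above treat one point at a time, and this can cost the full factor of 3. Take centers $\pm1$ on a line, a small $\delta>0$, and $n>1+2/\delta$ equally likely realizations. Let $P_i$ be at $-2$ in the $i$-th realization and at $\delta$ in all others. All three rules send every point to $+1$, at cost 3. Sending every point to $-1$ costs $1+\delta$.

## 2 Main results

Our approach is to give each realization a budget by linear programming, and then send each point to the center that exceeds these budgets by the smallest factor. The geometry of the space enters only in the analysis.

### Assignment to given centers

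**Theorem 2.1.** *There is a deterministic polynomial-time algorithm for the assignment problem whose approximation factor is at most*

- *(a) $3k/(k+2)$ in any metric space;*
- *(b) $3/2$ on a line or in a tree metric;*
- *(c) $2$ in $\ell_1$ of any dimension;*
- *(d) $1.523$ in a Euclidean space of any dimension.*

*Here $k$ and the dimension are part of the input.*

Our lower bounds use two results on vertex cover.

**Fact A** (Karthik and Minzer [13, Theorem 4.1]). Let $t\ge4$ and $\eta>0$. For $t$-uniform hypergraphs with total vertex weight 1, it is NP-hard to distinguish those with a vertex cover of weight at most $1/t+\eta$ from those in which every vertex cover has weight at least $1-\eta$.

**Fact B** (OpenAI [17]). Minimum vertex cover in unweighted graphs is NP-hard to approximate within any fixed factor below 2.

Both are from recent preprints. Under the Unique Games Conjecture, Khot and Regev [14] proved Fact B, and Fact A for all $t\ge2$. A reader may therefore also take every lower bound below as a consequence of that conjecture.

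**Theorem 2.2.** *For every $\epsilon>0$, it is NP-hard to approximate the assignment problem within*

- *(a) $3k/(k+2)-\epsilon$ in general metric spaces, for each fixed $k\geq2$, where for $k=3$ we assume the Unique Games Conjecture;*
- *(b) $3/2-\epsilon$, with two centers on a line;*
- *(c) $2-\epsilon$ in $\ell_1$.*

So the factor 3 of [2] can be improved for each fixed number of centers, but no smaller constant works for all $k$. In Euclidean space, dimension changes little: two centers on a line are within 2% of the worst case.

### Unrestricted assigned $k$-center problem

**Theorem 2.3.** *For every fixed $k$, the unrestricted assigned $k$-center problem has a polynomial-time approximation algorithm with factor $3k/(k+2)$ in finite metric spaces, and with factor $1.523$ in Euclidean spaces. The dimension is part of the input.*

Choosing the centers freely might seem to avoid the obstacle of Theorem 2.2, since a center can be put between two competing ones. The next theorem shows that this does not help.

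**Theorem 2.4.** *For every $\epsilon>0$, it is NP-hard to approximate the unrestricted assigned $k$-center problem within*

- *(a) $3-\epsilon$ in finite metric spaces, for some constant $k=k(\epsilon)$;*
- *(b) $3/2-\epsilon$ in Euclidean space, for some constant $k=k(\epsilon)$ and some constant dimension.*

A PTAS for the assigned versions is proposed as a goal in [2]. By part (b), none exists for dependent points unless P = NP, even when $k$ and the dimension are constants.

### Distributions given by samples

**Theorem 2.5.** *Suppose that we are given only the lists of possible locations and a procedure that draws independent realizations. Then the factors of Theorems 2.1 and 2.3 can be achieved in expectation up to an additive $\epsilon$, in time polynomial in the input size and $1/\epsilon$. For the assignment problem, $O(\epsilon^{-2}n\log k)$ samples suffice.*

In particular, the upper bounds apply to the independent points of [2]. The lower bounds use dependence and say nothing about independent points. Table 1 collects the results.

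| Problem | Space | Factor from [2] | New factor | Lower bound |
|---|---|---|---|---|
| assignment | any metric | $3$ | $3k/(k+2)$ | $3k/(k+2)-\epsilon$ |
| assignment | line, tree | $3$ | $3/2$ | $3/2-\epsilon$ |
| assignment | $\ell_1$ | $3$ | $2$ | $2-\epsilon$ |
| assignment | Euclidean | $3$ | $1.523$ | $3/2-\epsilon$ |
| $k$-center, constant $k$ | finite metric | $3$ | $3k/(k+2)$ | $3-\epsilon$ for $k=k(\epsilon)$ |
| $k$-center, constant $k$ | Euclidean | $3+\epsilon$ | $1.523$ | $3/2-\epsilon$ for $k=k(\epsilon)$ |

*Table 1: Approximation factors for arbitrarily dependent uncertain points.*

## 3 Proofs

We begin with two lemmas. The first gives all the upper bounds, and the second gives all the lower bounds.

The first lemma says that a random center can be replaced by a fixed one that is nearly as good for every location at once.

**Lemma 3.1.** *Let $\mu$ be a probability distribution on at most $k$ points, all lying in a ball of radius $s$. Put*
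$$\Phi(y)=\mathbf E_{f\sim\mu}\max\{s,d(y,f)\}.$$
*There is a point $f_0$ in the support of $\mu$ such that $d(y,f_0)\le\alpha\,\Phi(y)$ for all $y\in X$, where*

- *(a) $\alpha=3k/(k+2)$ in any metric space;*
- *(b) $\alpha=3/2$ on a line or in a tree metric;*
- *(c) $\alpha=2$ in $\ell_1$;*
- *(d) $\alpha=(5+4\sqrt2)/7<1.5225$ in a Euclidean space.*

*Proof.* For any $f_0$ in the support and any $y$, write $L=d(y,f_0)$. The support has diameter at most $2s$, so each of its points $f$ satisfies
$$\max\{s,d(y,f)\}\ge\max\{s,L-2s\}\ge L/3.$$
Hence, if the points $f$ with $d(y,f)\ge L$ have mass at least $w$, then
$$\Phi(y)\ge wL+(1-w)\frac L3=\frac{1+2w}{3}\,L.\tag{1}$$

(a) Let $f_0$ be a point of largest mass, and use (1) with $w=1/k$.

(b) Let $z$ be a median of $\mu$, that is, a point of the tree whose removal leaves components of mass at most $1/2$ each. Let $f_0$ be a point of the support nearest to $z$. For any $y$, the points $f$ whose path to $y$ contains $z$ have mass at least $1/2$. Each of them satisfies
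$$d(y,f)=d(y,z)+d(z,f)\ge d(y,z)+d(z,f_0)\ge L.$$
Now use (1) with $w=1/2$.

(c) Let $U,V$ be random bits, and let $V'$ be a copy of $V$ independent of $(U,V)$. We claim that
$$\Pr[U\ne V]\le2\Pr[U\ne V'].\tag{2}$$
Put $p=\mathbf EU$ and $q=\mathbf EV$. By complementing both bits, we may assume $p+q\le1$. Then $4pq\le(p+q)^2\le p+q$, so
$$\Pr[U\ne V]\le p+q\le2(p+q-2pq)=2\Pr[U\ne V'].$$

Suppose that every $f$ in the support has a point $y(f)$ with $d(y(f),f)>2\Phi(y(f))$. For independent $f,f'\sim\mu$, this gives
$$\mathbf E\,d(y(f),f)>2\,\mathbf E\,d(y(f),f').$$
Apply (2) to the indicators of $y(f)_j>u$ and $f_j>u$. Integrating over $u\in\mathbf R$ and summing over the coordinates $j$ gives the opposite inequality, a contradiction.

(d) The case $s=0$ is trivial, so scale to $s=1$. Move the origin to the mean of $\mu$. Let $f_0$ be a point of the support with least norm, and put $a=\|f_0\|$. Since the mean minimizes the expected squared distance,
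$$a^2\le\mathbf E\|f\|^2\le1.$$
Fix $y$ and put $\rho=\|y\|$, so that $d(y,f_0)\le\rho+a$.

If $\rho\ge2$, convexity gives $\Phi(y)\ge\mathbf E\|y-f\|\ge\rho$. Hence $d(y,f_0)\le\frac32\Phi(y)$.

Now let $\rho\le2$. We claim that for every $f$, with $x=\|y-f\|$,
$$(\rho+2)\max\{1,x\}\ \ge\ x^2+\rho+1-\max\{0,\|f\|^2-1\}.\tag{3}$$
This is clear for $x\le1$. For $x\ge1$ we have
$$x^2+\rho+1-(\rho+2)x=(x-1)(x-\rho-1),$$
which is nonpositive unless $x>\rho+1$. In that case $\|f\|\ge x-\rho>1$, and
$$(x-1)(x-\rho-1)\le(\rho+\|f\|-1)(\|f\|-1)\le\|f\|^2-1.$$
This proves (3).

Since $\mathbf Ef=0$, we have $\mathbf Ex^2=\rho^2+\mathbf E\|f\|^2$. Taking expectations in (3),
$$(\rho+2)\Phi(y)\ge\rho^2+\rho+1+\mathbf E\min\{1,\|f\|^2\}\ge\rho^2+\rho+1+a^2.$$
Therefore
$$\frac{d(y,f_0)}{\Phi(y)}\le h(\rho,a):=\frac{(\rho+a)(\rho+2)}{\rho^2+\rho+1+a^2}.$$

For $\rho\le1$ we have $h\le3/2$, because
$$3(\rho^2+\rho+1+a^2)-2(\rho+a)(\rho+2)=\frac{(3a-\rho-2)^2+(1-\rho)(5-2\rho)}{3}\ge0.$$
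For $1\le\rho\le2$, the derivative $\partial h/\partial a$ has the sign of $\rho^2+\rho+1-a^2-2\rho a$, which is at least $\rho^2-\rho\ge0$ for $a\in[0,1]$. So
$$h(\rho,a)\le h(\rho,1)=1+\frac{2}{\rho+1+2/\rho}\le1+\frac2{1+2\sqrt2}=\frac{5+4\sqrt2}{7}.\qquad\square$$

For the second lemma, a *$t$-gadget of stretch $L\geq 1$* consists of points $o,y_1,\dots,y_t,c_1,\dots,c_t$ with
$$d(o,c_j)\le1,\qquad d(y_j,c_l)\le1\quad(l\ne j),\qquad d(y_j,c_j)=L.$$
A point $p$ is *$L'$-close* to the gadget if $d(p,y_j)<L'$ for all $j$. A set of centers is *allowed* if it is a subset of $F$ in the assignment problem, or if it has at most $k$ points in the $k$-center problem. The reduction below adapts the correspondence between vertex cover and minimum satisfiability [15].

**Lemma 3.2.** *Fix a finite family of $t$-gadgets of stretch $L$, and a number $L'>0$. Suppose that*

1. *the points $c_j$ of all the gadgets together form an allowed set;*
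2. *for every allowed set, there is a gadget to which none of its points is $L'$-close.*

*Then it is NP-hard to approximate the problem within any factor*
$$\alpha<\frac{L'}{1+(L-1)/t}.$$
*For $t=3$ we assume the Unique Games Conjecture.*

*Proof.* Take a $t$-uniform hypergraph with total vertex weight 1, and let $\tau$ be the least weight of a vertex cover. The realizations are the vertices, and their probabilities are the weights. For each gadget and each edge $(v_1,\dots,v_t)$, create one uncertain point. It is at $y_j$ in realization $v_j$, for $j=1,\dots,t$, and at $o$ in all other realizations.

Given a vertex cover $S$, assign this point to some $c_j$ with $v_j\in S$. The assignment is allowed by condition 1. All distances are at most 1 in the realizations outside $S$, and at most $L$ in those in $S$. Thus
$$opt\le1+(L-1)\tau.\tag{4}$$

Conversely, let $A$ be any solution, and put $S=\{v:r_A(v)\ge L'\}$. Take the gadget that condition 2 gives for the centers of $A$. For each edge $(v_1,\dots,v_t)$, the corresponding uncertain point has its center at distance at least $L'$ from some $y_j$, and then $v_j\in S$. So $S$ is a vertex cover, and
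$$L'\cdot\mathrm{weight}(S)\le Ecost(A).\tag{5}$$

For $t\ge3$, inequalities (4) and (5) show that it is hard to distinguish
$$opt\le1+(L-1)(1/t+\eta)\qquad\text{from}\qquad opt\ge L'(1-\eta).$$
Here we use Fact A, or [14] when $t=3$. Taking $\eta$ small proves the claim.

For $t=2$, give all vertices equal weight. By the theorem of Nemhauser and Trotter [16], approximating vertex cover within a given factor reduces to the case $\tau\ge1/2$. In that case, (4) and (5) turn an $\alpha$-approximate solution into a cover of weight at most
$$\frac{\alpha(1+(L-1)\tau)}{L'}\le\frac{\alpha(L+1)}{L'}\,\tau.$$
The hypothesis on $\alpha$ says that $\alpha(L+1)/L'<2$, so Fact B applies. $\square$

### Proof of Theorem 2.1

As is usual for bottleneck problems [11], we guess a radius. Here we also guess the realization in which the optimal solution is cheapest. For every $R_0\in\Omega$ and every number $s$ of the form $d(P_j(R_0),f)$ with $f\in F$, do the following.

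1. Put $F_i=\{f\in F:d(P_i(R_0),f)\le s\}$ for each $i$. If some $F_i$ is empty, discard the guess.
2. Solve the following linear program. Its variables are a probability distribution $\mu_i$ on $F_i$ for each $i$, and a budget $b_R$ for each $R$. Minimize $\sum_R prob(R)\,b_R$ subject to
$$b_R\ge\sum_{f\in F_i}\mu_i(f)\max\{s,d(P_i(R),f)\}\qquad\text{for all }i\text{ and }R.$$
3. Assign $P_i$ to a center $f\in F$ that minimizes $\max_R d(P_i(R),f)/b_R$. Here $0/0=0$, and $x/0=\infty$ for $x>0$.

Return the cheapest assignment found. There are at most $|\Omega|nk$ guesses, so the running time is polynomial.

Let $A^*$ be optimal. Consider the guess in which $R_0$ minimizes $r_{A^*}$ and $s=r_{A^*}(R_0)$. Then $A^*(i)\in F_i$ for all $i$, and $r_{A^*}(R)\ge s$ for all $R$. So the point masses at the $A^*(i)$, with budgets $b_R=r_{A^*}(R)$, are feasible. The solution found in step 2 therefore satisfies
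$$\sum_R prob(R)\,b_R\le opt.$$

Each $\mu_i$ lies in the ball of radius $s$ around $P_i(R_0)$. By Lemma 3.1, there is a center $f_0\in F_i$ with
$$d(P_i(R),f_0)\le\alpha\,b_R\qquad\text{for all }R.$$
The center chosen in step 3 satisfies the same inequalities. Hence the resulting assignment $A$ has $r_A(R)\le\alpha b_R$ for every $R$, and $Ecost(A)\le\alpha\cdot opt$.

Euclidean distances may be irrational. In that case we carry out steps 1 and 3 exactly by comparing squares. We round the coefficients in step 2 and the final costs upward, with relative error at most $10^{-5}$. The factor remains below $1.5226$. $\square$

### Proof of Theorem 2.2

We apply Lemma 3.2 to a single gadget with $o=0$, taking $F=\{c_1,\dots,c_t\}$ and $L'=L$. No $c_j$ is $L$-close to the gadget, so both conditions hold.

(a) Let $t=k$, and work in $\mathbf R^k$ with the $\ell_\infty$ norm and unit vectors $e_j$. Put $c_j=2e_j-(1,\dots,1)$ and $y_j=-2e_j$. The stretch is 3, which gives the bound $3/(1+2/k)=3k/(k+2)$.

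(b) On the line, put $c_1=1$, $c_2=-1$, $y_1=-2$ and $y_2=2$. The stretch is 3 and $t=2$, which gives $3/2$.

(c) Index the coordinates by $\sigma\in\{-1,1\}^t$. Put $c_j(\sigma)=2^{-t}\sigma_j$ and $y_j=-c_j$. Then $\|c_j\|_1=1$, and $\|c_j+c_l\|_1=1$ for $l\ne j$. The stretch is 2, which gives $2t/(t+1)$. Take $t$ large. $\square$

### Proof of Theorem 2.3

In a finite metric space, we apply Theorem 2.1 to every set of at most $k$ centers. In Euclidean space, we first need a polynomial list of candidate centers. We build it with the iteration of Bădoiu and Clarkson [5], in a form that needs no estimate of the radius.

**Lemma 3.3.** *Let $S\subset\mathbf R^m$ be finite and nonempty, and fix a rational $\delta\in(0,1)$. One can compute in polynomial time a set $C$ with the following property. For every $c\in\mathbf R^m$ there is $x\in C$ such that*
$$\|x-p\|\le(1+\delta)\|c-p\|\qquad\text{for all }p\in S.$$

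*Proof.* Put $\theta=\delta/(1+\delta)$ and $T=\lceil2\ln(1/\delta)/\ln(1+\delta)\rceil$. Let $C$ contain every point obtained from a point of $S$ by at most $T$ moves of the form $x\mapsto(1-\theta)x+\theta p$ with $p\in S$. Then $|C|\le(T+1)|S|^{T+1}$.

Given $c$, start at a point $x\in S$ nearest to $c$. While some $p\in S$ violates the required inequality, move toward $p$. For such a $p$ we have $(1-\theta)\|x-p\|^2\ge\|c-p\|^2$, so the new point $x'$ satisfies
$$\|x'-c\|^2=(1-\theta)\|x-c\|^2+\theta\|p-c\|^2-\theta(1-\theta)\|x-p\|^2\le\frac{\|x-c\|^2}{1+\delta}.$$
After $T$ moves we would have $\|x-c\|\le\delta\|p-c\|$ for all $p\in S$. By the triangle inequality, no violation then remains. $\square$

Apply the lemma to the set of all possible locations, with $\delta=10^{-4}$. Replacing each optimal center by its candidate multiplies the cost by at most $1+\delta$. Run the algorithm of Theorem 2.1 for every set of at most $k$ candidates, and keep the best result. The factor is at most $1.5226(1+\delta)<1.523$. $\square$

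### Proof of Theorem 2.4

In each part we build many gadgets on the same $k$ centers, so that no $k$ points can be close to all of them.

(a) Let $t\ge5$ be prime. The affine plane of order $t$ has $k=t^2$ points and $t^2+t$ lines. For each line $\ell=\{c_1,\dots,c_t\}$, add a node $o_\ell$ adjacent to all the $c_j$. Also add nodes $y_{\ell,1},\dots,y_{\ell,t}$, where $y_{\ell,j}$ is adjacent to the $c_l$ with $l\ne j$. Let $X$ be this bipartite graph with its shortest-path metric. Each line gives a gadget of stretch 3, and condition 1 of Lemma 3.2 holds.

By parity, a point of the plane could be 3-close to the gadget of $\ell$ only by being adjacent to every $y_{\ell,j}$. No point has this property.

Now let $p$ be a node added for another line $\ell'$. The two lines share at most one point, so we can choose $j$ with $\ell\cap\ell'\subseteq\{c_j\}$. Then $p$ and $y_{\ell,j}$ have no common neighbor, and their distance is at least 4.

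So each node is 3-close to at most one gadget. There are more than $k$ gadgets, so condition 2 holds with $L'=3$. Lemma 3.2 gives the bound $3t/(t+2)$, which tends to 3.

(b) Fix a rational $\delta\in(0,1)$. Let $\Gamma$ be a $D$-regular graph of girth at least 6, with $D\ge2(1+5/\delta^2)$. The incidence graph of a large projective plane will do. Let $E$ be its edge set, and fix a vertex $v_0$. We use the $\mathbf Z_2$-homology cover of $\Gamma$ and its natural placement in a cube, as in [4].

For $x\in\mathbf F_2^E$, let $\partial x$ be the sum modulo 2 of the endpoints of the edges in $x$. Put
$$W=\{x\in\mathbf F_2^E:\ \partial x=v_0+v\text{ for some vertex }v\}.$$
The vertex $v$ is determined by $x$, and we say that $x$ *lies over* $v$. For every edge $e$ of $\Gamma$ at $v$, the vector $x+e$ lies over the other end of $e$. Join $x$ to $x+e$ by a *link of direction $e$*. With $k=|W|$, there are $kD/2$ links.

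Place each $x\in W$ at the point $2x\in\{0,2\}^E\subset\mathbf R^E$. For a link with midpoint $o$ and unit coordinate direction $u$, put
$$c_1=o+u,\qquad c_2=o-u,\qquad y_1=o-2u,\qquad y_2=o+2u.$$
This is a 2-gadget of stretch 3 whose centers are the ends of the link. So condition 1 holds.

Suppose that $p$ is $(3-\delta)$-close to this gadget, and let $e$ be its direction. The parallelogram law gives
$$\|p-o\|^2=\tfrac12\left(\|p-y_1\|^2+\|p-y_2\|^2\right)-4<5.\tag{6}$$
In coordinate $e$, the points $y_1$ and $y_2$ have the values $-1$ and $3$. Hence
$$\delta<p_e<2-\delta.\tag{7}$$

First, $p$ is close to at most one gadget of each direction. Indeed, take two distinct links of direction $e$, and let $x\ne x'$ be their ends over the same endpoint of $e$. Then $\partial(x+x')=0$, so $x+x'$ contains a cycle of $\Gamma$ and has at least 6 edges. The two midpoints therefore differ by 2 in at least 5 coordinates. Their distance is at least $2\sqrt5$, so (6) cannot hold for both.

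Second, suppose that $p$ is close to gadgets of $q$ different directions, and let $o$ be the midpoint of one of them. In each of the other $q-1$ directions, the coordinate of $o$ is 0 or 2. By (6) and (7), we get $(q-1)\delta^2<5$, so $q<1+5/\delta^2\le D/2$.

Thus any $k$ points are close to fewer than $kD/2$ gadgets in total, and condition 2 holds with $L'=3-\delta$. Lemma 3.2 gives the bound $(3-\delta)/2$. Both $k$ and the dimension $|E|$ depend only on $\delta$. $\square$

**Remark 3.1.** Ruling out a PTAS needs neither the recent preprints nor the Unique Games Conjecture. In the proof of Lemma 3.2, replace Fact B by the factor $1.36$ of Dinur and Safra [8]. Part (b) then gives NP-hardness below $1.36(3-\delta)/4$, which exceeds 1 for small $\delta$.

### Proof of Theorem 2.5

We use the sample average method (see [6]). Rare realizations can be arbitrarily expensive, so we estimate differences of costs rather than the costs themselves.

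Let $\mathcal A$ be the finite set of assignments over which the algorithm optimizes. For given centers, $|\mathcal A|\le k^n$. In Theorem 2.3, $|\mathcal A|\le|C|^kk^n$, where $C$ is either $X$ or the candidate set built from the lists of possible locations. In each case, $\mathcal A$ does not depend on the sample. Let $A^*$ minimize $Ecost$ over $\mathcal A$.

Draw realizations $R_1,\dots,R_M$, and let $\widehat E(A)$ be the average of $r_A$ over them. Running our algorithm on the sample gives $B\in\mathcal A$ with $\widehat E(B)\le\alpha\widehat E(A^*)$, where $\alpha\le3$ is the relevant factor.

For $A\in\mathcal A$, put $\Delta(A)=\max_i d(A(i),A^*(i))$. By the triangle inequality, every realization $R$ satisfies
$$|r_A(R)-r_{A^*}(R)|\le\Delta(A)\le r_A(R)+r_{A^*}(R).\tag{8}$$
So $g_A=(r_A-r_{A^*})/\Delta(A)$ takes values in $[-1,1]$, where we set $g_A=0$ if $\Delta(A)=0$. Let
$$Z=\max_{A\in\mathcal A}\Big(\mathbf E\,g_A-\frac1M\sum_{j=1}^M g_A(R_j)\Big)\ge0.$$
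Hoeffding's lemma and the standard bound for a maximum of subgaussian variables give
$$\mathbf EZ\le\sqrt{2\ln|\mathcal A|/M}.$$

Averaging the right inequality of (8) over the sample gives $\Delta(B)\le(\alpha+1)\widehat E(A^*)$. Hence
$$
\begin{aligned}
Ecost(B)&\le Ecost(A^*)+\widehat E(B)-\widehat E(A^*)+\Delta(B)Z\\
&\le Ecost(A^*)+(\alpha-1)\widehat E(A^*)+(\alpha+1)Z\,\widehat E(A^*).
\end{aligned}
$$

Redrawing $R_j$ changes $Z$ by at most $2/M$, and produces a copy of $Z$ that is independent of $R_j$. Therefore
$$\mathbf E[Z\,r_{A^*}(R_j)]\le(\mathbf EZ+2/M)\,Ecost(A^*)$$
for each $j$. Since $\mathbf E\,\widehat E(A^*)=Ecost(A^*)$, we conclude that
$$\mathbf E[Ecost(B)]\le\left(\alpha+4\sqrt{\frac{2\ln|\mathcal A|}{M}}+\frac8M\right)Ecost(A^*).$$
Taking $M=O(\epsilon^{-2}\log|\mathcal A|)$ completes the proof. $\square$

## 4 Conclusion

We have determined how well arbitrarily dependent uncertain points can be assigned to given centers in general metrics, in $\ell_1$, and on lines and trees. One algorithm attains all these thresholds. For general metrics with exactly three centers, optimality rests on the Unique Games Conjecture.

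We have not determined the Euclidean threshold exactly. It lies between $3/2$ and $(5+4\sqrt2)/7\approx1.5224$. If Lemma 3.1(d) holds with $\alpha=3/2$, the same algorithm closes the gap.

Such a proof would need a different choice of $f_0$. Put mass $\sqrt2-1$ at $f_0=(1,0)$, and divide the rest equally between $(-1/\sqrt2,\pm1/\sqrt2)$. Then $f_0$ is a point of the support nearest to the mean, and for $s=1$ its ratio at $y=(-\sqrt2,0)$ is exactly $(5+4\sqrt2)/7$.
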